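# The Long-Run Risk Attitude of Tabular Q-Learning with a Constant Stepsize

Claude

*Autonomous unpublished manuscript*

## Abstract

Neuneier and Mihatsch introduced a parameter $\kappa\in(-1,1)$ that sets the risk attitude of $Q$-learning. We show that this setting does not last if the learner acts on its own estimates, keeps a small constant stepsize $\alpha$ and lets exploration fade. In every finite discounted Markov decision problem with bounded rewards, and for every $\kappa$, the fraction of worst-case optimal actions tends to one. This includes ordinary and risk seeking $Q$-learning. The result assumes a lookup table, either finite precision or rewards with a bounded density, and either optimistic initial values or exploration that never stops completely.

We also locate the change of attitude. For $T\gg1/\alpha$ steps of $\varepsilon$-greedy learning from optimistic values, as $\alpha,\varepsilon\to0$, it is governed by $c=\lim\alpha\log\min(T,1/\varepsilon)$. At $c=0$ the learner optimizes the criterion chosen by $\kappa$. At $c=\infty$ it optimizes the worst case, given a reward density or $O(1/\alpha)$ bits of precision. For intermediate $c$ and discount factor zero it optimizes an explicit risk measure built from exponential utility.

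## 1 WHY A LEARNER GROWS CAUTIOUS ON ITS OWN

A designer who cares about risk needs to know which criterion a learning controller optimizes. Ordinary $Q$-learning is meant to maximize the expected return (Watkins & Dayan, 1992). The worst-case criterion has its own algorithm (Heger, 1994; Littman & Szepesvári, 1996). Neuneier and Mihatsch (1999) joined the two by weighting positive and negative temporal differences unequally, and asked how the resulting criteria relate to utility theory. Convergence proofs were given by Mihatsch and Neuneier (2002) and, for more general transformations, by Shen et al. (2014). The criterion is now known as a dynamic expectile (Clavier et al., 2024; Luo & Delage, 2026).

These convergence theorems use decreasing stepsizes. Error bounds for constant stepsizes, such as those of Beck and Srikant (2012), require every action to be sampled at a rate bounded away from zero. In practice it is common to keep the stepsize constant and to reduce exploration. An action whose estimate has been depressed by bad luck is then no longer chosen, and the estimate is not corrected.

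For repeated one-step choices this is the hot stove effect (March, 1996; Denrell & March, 2001). The closest earlier theorem is due to Sarin and Vahid (1999): a greedy learner who averages payoffs with a constant weight, starting from sufficiently high values, settles on a maxmin action. Denrell (2007) computed long-run choice probabilities under softmax selection, and Haupt and Narayanan (2024) found risk aversion in $\varepsilon$-greedy bandit algorithms. Jehiel and Samet (2005) obtained maxmin guarantees for related rules in repeated games of perfect information.

The one-step argument does not carry over to Markov decision problems (MDPs). Each estimate is learned from other estimates that fluctuate. A run of worst outcomes may lead away from the state whose estimate has to fall, and the good outcomes needed to return raise the estimates again. The policy, and with it the set of reachable states, also changes along the way.

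We use two tools. A potential made of the entries that are *not* greedy limits how often the policy can change. An Euler circuit supplies a run of bad luck that lowers all estimates of a recurrent class together. They give the worst-case theorem for arbitrary transition structure (Theorem 4). We then show that the change of attitude happens when $\log\min(T,1/\varepsilon)$ is of order $1/\alpha$ (Theorem 8). Section 4 applies the results to an investor.

## 2 RISK SENSITIVE Q-LEARNING AS A CONTROLLER

Let $S$ and $U$ be finite sets of states and actions, let $0\le\gamma<1$, and put $H=1/(1-\gamma)$. Playing $u$ in state $i$ produces a reward $r\in[-1,1]$ and a successor $j$. Given the past, their joint law depends only on $(i,u)$. For any table $Q$ we write $V(i)=\max_uQ(i,u)$, with matching indices. A set of states is *closed* if no action can leave it.

Fix $\kappa\in(-1,1)$, and put $\mathcal X(x)=x-\kappa|x|$ and $k=1-|\kappa|$. All difference quotients of $\mathcal X$ lie in $[k,2]$. The learner follows one trajectory, starts from a table with $|Q_0|\le2H$, and changes only the entry it has played:

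$$
\begin{aligned}
d_t&=r_t+\gamma V_t(i_{t+1})-Q_t(i_t,u_t),\\
Q_{t+1}(i_t,u_t)&=Q_t(i_t,u_t)+\alpha\mathcal X(d_t)+e_t .
\end{aligned}\tag{1}
$$

Here $e_t$ is a rounding error with $|e_t|\le\alpha^2$. The case $\kappa=0$ is ordinary $Q$-learning.

The greedy policy $\pi_t$ selects the first maximizer of $Q_t(i,\cdot)$ in a fixed order. Actions may be chosen by any rule based on the past. Step $t$ is *exploratory* if $u_t\ne\pi_t(i_t)$, and $N_T$ counts the exploratory steps $t<T$. The $\varepsilon$-greedy rule plays a uniformly random action with probability $\varepsilon\ge0$ and the greedy action otherwise.

Some results need one of two conditions, each with a parameter $0<\sigma\le1$.

**(G) Finite precision.** All table entries are always integer multiples of $\sigma$. The rewards are unrestricted and may be deterministic.

**(D) Reward density.** Arithmetic is exact ($e_t=0$), and given $(i,u,j)$ the reward has a density bounded by $1/\sigma$.

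We next define the criteria that will appear. For a bounded random variable $Y$, let $\rho_0(Y)$ be the root $x$ of $E\mathcal X(Y-x)=0$, and let $\rho_\infty(Y)=\operatorname{ess\,inf}Y$. For $0<c<\infty$ put

$$
\begin{aligned}
\theta_Y(x)&=\sup\{\theta\ge0:\ Ee^{-\theta\mathcal X(Y-x)}\le1\},\\
I_Y(x)&=\int_x^\infty\theta_Y(y)\,dy,\qquad
\rho_c(Y)=\inf\{x:\ I_Y(x)\le c\}.
\end{aligned}\tag{2}
$$

Thus $\theta_Y(x)$ is the largest risk aversion at which an agent with exponential utility accepts the gamble $\mathcal X(Y-x)$. Its reciprocal is the riskiness index of Aumann and Serrano (2008).

The function $\theta_Y$ is nonincreasing. It is infinite below $\rho_\infty(Y)$ and finite above it. It is positive below $\rho_0(Y)$ and zero above it. Hence

$$
x<\rho_c(Y)\Rightarrow I_Y(x)>c,\qquad x>\rho_c(Y)\Rightarrow I_Y(x)<c, \tag{3}
$$

and $\rho_c(Y)$ is nonincreasing in $c$, with limits $\rho_0(Y)$ and $\rho_\infty(Y)$.

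Each $\rho_c$ is monotone and commutes with adding constants. By contraction, the optimality equation

$$
Q^c(i,u)=\rho_c\big(r+\gamma V^c(j)\big)\qquad\forall i\in S,\ u\in U \tag{4}
$$

has a unique solution, and $|Q^c|\le H$. The table $Q^0$ is the risk sensitive $Q$-function of Neuneier and Mihatsch. The table $Q^\infty$ is Heger's optimal worst-case $Q$-function. The distance from any table to $Q^c$ is at most $H$ times its residual in (4). So $Q^c$, which is nonincreasing in $c$, tends to $Q^0$ as $c\to0$ and to $Q^\infty$ as $c\to\infty$.

## 3 PROPERTIES OF THE LEARNED POLICY

Constants $C$, and the meaning of "small $\alpha$", depend on the MDP, on $\kappa$ and on parameters fixed in the statement at hand. They do not depend on $T$, on the precision in (G) or on the action rule.

### 3.1 The worst case prevails

Call $(i,u)$ *unsafe* if $Q^\infty(i,u)<V^\infty(i)$, that is, if $u$ is not worst-case optimal in $i$. Let $B_T$ count the unsafe steps $t<T$. Let $\Delta$ be the least gap $V^\infty(i)-Q^\infty(i,u)$ over unsafe pairs, with $\Delta=1$ if there are none.

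**Lemma 1 (Floor)** *For small $\alpha$, we have $|Q_t|\le2H$, and a step changes an entry by at most $9H\alpha$. Almost surely, on a closed set of states, the inequality*

$$Q_t\ge Q^\infty-\Delta/2 \tag{5}$$

*persists once it holds. It holds eventually if every pair of that set is played infinitely often.*

*Proof.* For $\alpha\le1/2$, the updated entry before rounding is a nondecreasing function of the old table. For the constant table $2H$ we have $d_t\le-1$. So from any table below $2H$ the new entry is at most $2H-k\alpha+\alpha^2\le2H$. The lower bound is symmetric. Thus $|d_t|\le4H$, which bounds the change.

Suppose $Q_t\ge Q^\infty-b$ on the closed set, with $b\ge\Delta/2$. Almost surely $r+\gamma V^\infty(j)\ge Q^\infty(i,u)$. By monotonicity, the updated entry is at least

$$Q^\infty(i,u)-b+\alpha k(1-\gamma)b-\alpha^2\ \ge\ Q^\infty(i,u)-b+\alpha k(1-\gamma)\Delta/4 .$$

So the inequality persists. Once every pair has been played again, $b$ can be lowered by a fixed amount, until it reaches $\Delta/2$. ∎

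Call step $t$ a *break* if it is exploratory or if $\pi_{t+1}\ne\pi_t$. Let $R_T$ count the breaks $t<T$.

**Lemma 2 (Ratchet)** *Let $\alpha$ be small. Under (G), $R_T\le C(1+N_T)/\sigma$ on every trajectory. Under (D),*

$$1+ER_T\le C\sqrt{T(1+EN_T)/(\alpha\sigma)} .$$

*Proof.* Under (G), number the actions $1,\dots,|U|$ in the tie-breaking order and put $\tilde Q(i,u)=Q(i,u)-\sigma u/|U|$. Then $\pi_t(i)$ maximizes $\tilde Q_t(i,\cdot)$, and the entries of a state differ by at least $\sigma/|U|$. Under (D) put $\tilde Q=Q$. Define

$$\Phi_t=\sum_i\sum_{u\ne\pi_t(i)}\tilde Q_t(i,u)=\sum_i\Big(\sum_u\tilde Q_t(i,u)-\max_u\tilde Q_t(i,u)\Big).$$

This potential is bounded, and an exploratory step raises it by at most $9H\alpha$.

Consider a greedy step, and let $m$ be the largest entry of $\tilde Q_t(i_t,\cdot)$ other than the one played. If the policy stays the same, so does $\Phi$. If the policy changes, $\Phi$ falls by $m-\tilde Q_{t+1}(i_t,u_t)\ge0$. Consequently at most $C(1+N_T)/x$ greedy steps cause a fall of size $x$ or more. Under (G) every change causes a fall of at least $\sigma/|U|$, which proves the first claim.

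Under (D), condition on the past and on the successor. The new entry is an increasing function of $r_t$ with slope at least $k\alpha$. It lands in $[m-x,m]$ with probability at most $x/(k\alpha\sigma)$. Therefore

$$ER_T\le EN_T+C(1+EN_T)/x+Tx/(k\alpha\sigma).$$

Minimize over $x$ and use $1+EN_T\le2T$. ∎

So the policy changes rarely. The next lemma shows that a policy with a recurrent unsafe action cannot stay unchanged.

**Lemma 3 (Run of Bad Luck)** *There are constants $p>0$ and $C$ such that the following holds for small $\alpha$. Suppose that (5) holds on a closed set containing $i_t$. Suppose also that $i_t$ lies in a recurrent class $K$ of $\pi=\pi_t$ on which $\pi$ uses an unsafe action. Then, given the past, a break occurs within $n=\lceil C/\alpha\rceil$ steps with probability at least $p^n$.*

*Proof.* Put $h=(1-\gamma)\Delta/16$, and fix a rational $0<\eta\le\min(1/3,\,kh/(16H))$. For each $i\in K$ there is a successor $j(i)$ such that the event

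$$j=j(i),\qquad r+\gamma V^\infty(j)\le Q^\infty(i,\pi(i))+h$$

has positive probability. Call this event *adverse*.

Form a multigraph on $K$. From each $i$ draw one adverse edge to $j(i)$ and one ordinary edge to every possible successor under $\pi$. Give the adverse edge weight $1-\eta$, and divide $\eta$ equally among the ordinary edges. This defines an irreducible chain with rational probabilities, so its stationary edge frequencies are positive and rational.

Scale these frequencies to integer multiplicities. The resulting multigraph is connected and balanced, so it has an Euler circuit, which we call a *tour*. The tour can start at any state of $K$, and its length $L$ does not depend on $\alpha$. It leaves each state $i$ some number $n_i\ge1$ of times, and exactly a fraction $\eta$ of these departures are ordinary.

An adverse edge prescribes the adverse event. An ordinary edge prescribes only the successor. Each prescription has probability at least some $p>0$. As there are finitely many policies, $p$ and a bound on $L$ can be chosen uniformly.

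Put $D(i)=Q(i,\pi(i))-Q^\infty(i,\pi(i))$ and $\bar D=\max_KD$. While $\pi$ is greedy, (5) gives $Q(i,\pi(i))\ge V^\infty(i)-\Delta/2$. At the unsafe state this implies

$$\bar D\ge\Delta/2,\qquad\text{hence}\qquad(1-\gamma)\bar D\ge8h. \tag{6}$$

Suppose the outcomes follow one tour and no break occurs. Let $D$ and $\bar D$ refer to the start of the tour. For small $\alpha$, no entry moves by more than $9HL\alpha\le h$ during the tour. In particular $V(j)\le V^\infty(j)+\bar D+h$ throughout, for all $j\in K$.

A state with $D(i)\le\bar D-2h$ ends the tour with a value of $D$ at most $\bar D-h$. At any other state, an adverse departure has temporal difference at most

$$h+\gamma(\bar D+h)-(\bar D-3h)\le5h-(1-\gamma)\bar D\le-3h .$$

For small $\alpha$, the total change at such a state is therefore at most

$$n_i\alpha\big(-3kh(1-\eta)+8H\eta+\alpha\big)\le-kh\alpha .$$

So each tour without a break lowers $\bar D$ by at least $kh\alpha$. Initially $\bar D\le3H$. By (6), the learner cannot complete $\lceil3H/(kh\alpha)\rceil$ tours without a break. Choose $C$ so that these tours take at most $n$ steps. With probability at least $p^n$, the outcomes follow the prescriptions until a break occurs or $n$ steps have passed. On this event a break occurs. ∎

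**Theorem 4** *For every MDP as in section 2 and every $\kappa\in(-1,1)$ there are $\alpha_0>0$ and $C$ such that the following holds for all $\alpha\le\alpha_0$ and every action rule.*

*(a) Let $Q_0\ge Q^\infty-\Delta/2$. Then for all $T\ge1$,*

$$EB_T\le e^{C/\alpha}\,\frac{1+EN_T}{\sigma}\qquad\text{under (G)}, \tag{7}$$

$$\frac{EB_T}{T}\le e^{C/\alpha}\sqrt{\frac{1+EN_T}{\sigma T}}\qquad\text{under (G) or (D)}. \tag{8}$$

*(b) Assume (G) and $Q_0\ge Q^\infty-\Delta/2$, and let the number of exploratory steps be almost surely finite. Then almost surely $\pi_t$ is eventually constant, and its limit is worst-case optimal from every state visited infinitely often.*

*(c) Assume (G) or (D), with any $|Q_0|\le2H$. Suppose that $EN_T=o(T)$ and that, almost surely, every action is tried infinitely often in every state visited infinitely often. Then $EB_T/T\to0$.*

*Proof.* (a) Cut time into epochs, each ending with a break. Within an epoch the learner follows one policy $\pi$, except possibly in the last step. The expected time it spends in transient states of $\pi$ is bounded by a constant. A recurrent class without unsafe actions contributes no unsafe step before the last one. In any other recurrent class, Lemma 3 bounds the expected remaining length of the epoch by $np^{-n}$.

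Given the past at its start, an epoch thus contains at most $e^{C/\alpha}$ unsafe steps in expectation. Epochs start at stopping times, so

$$EB_T\le e^{C/\alpha}(1+ER_T).$$

Lemma 2 now gives (7), and it gives (8) under (D). Under (G), (8) follows by taking the geometric mean of (7) and $EB_T\le T$.

(b) By Lemma 2 there is a last epoch, which is infinite. By the bounds just used, it almost surely enters a recurrent class without unsafe actions. On this class $V^\infty$ solves the worst-case evaluation equation of the final policy. That equation has a unique solution, so the policy attains $V^\infty$ there.

(c) Almost surely the states visited infinitely often form a closed set. By Lemma 1, there is an almost surely finite stopping time $\tau$ at which (5) holds on a closed set containing the current state. The proof of (a) applies from $\tau$ on. Hence

$$EB_T\le E\min(\tau,T)+e^{C/\alpha}\sqrt{T(1+EN_{2T})/\sigma}=o(T).\qquad∎$$

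The theorem has several consequences.

1. The usual rule of exploring with probability $1/n$ at the $n$-th visit to a state satisfies (c). With Robbins–Monro stepsizes this rule leads ordinary $Q$-learning to the expected return criterion. With a small constant stepsize, under (G) or (D), it leads to the worst-case criterion.

2. Changing the weights does not help. The proofs use only that each update applies a function, chosen before the outcome is seen, that vanishes at zero and has difference quotients in $[k,2]$ for a fixed $k>0$. They cover a time-varying $\kappa$ bounded away from $\pm1$, as well as nonlinear transformations with such slopes.

3. A stepsize that tends to zero too slowly does not help either. Assume (D), $Q_0\ge Q^\infty$, and exploration probabilities at most $t^{-a}$ for some $a>0$. Let $1/2\ge\alpha_t\downarrow0$ with $\alpha_{2t}\ge\alpha_t/2$ and $\alpha_t\log t\to\infty$. In exact arithmetic the bounds $Q^\infty\le Q_t\le2H$ persist. By item 2, (8) applies on $[T,2T)$ for large $T$, with $\alpha=\alpha_T$ and $k/2$ in place of $k$. Since $e^{C/\alpha_T}=T^{o(1)}$, the expected fraction of unsafe steps tends to zero.

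### 3.2 When the attitude changes

We first study a single entry with independent targets. The method is the exponential Lyapunov function of large deviation theory (cf. Dupuis & Kushner, 1989).

**Lemma 5 (Depth of a Fluctuation)** *Let $Y_n$ be independent copies of $Y\in[-M,M]$, let $z_0\in[-M,M]$, and let $z_{n+1}=z_n+\alpha\mathcal X(Y_n-z_n)$. Fix $0<c<\infty$ and $x$. For small $\alpha$, uniformly in $z_0$:*

*(a) If $x<\rho_c(Y)$, then $P(z_n\le x)\le e^{-c/\alpha}$ for all $n\ge\alpha^{-2}$. If $z_0\ge\rho_0(Y)$, this holds for all $n$.*

*(b) If $x>\rho_c(Y)$, then $P(z_n<x\text{ for some }n\le\alpha^{-2})\ge e^{-c/\alpha}$.*

*Proof.* The chain stays in $[-M,M]$. For a bounded Lipschitz function $\lambda\ge0$, put $\Lambda(z)=\int_z^M\lambda$ and $F=e^{\Lambda/\alpha}$. Uniformly in $z$,

$$E[F(z_{n+1})\mid z_n=z]=F(z)\big(\varphi(z)+O(\alpha)\big),\qquad\varphi(z)=Ee^{-\lambda(z)\mathcal X(Y-z)},$$

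and $\varphi$ is continuous.

(a) Take $\lambda(z)=\frac{1-s}{s}\int_z^{z+s}\min(\theta_Y,1/s)$. By (3) and Fatou's lemma, $\Lambda(x)>c$ for a small $s>0$. For $z\ge\rho_0(Y)$ we have $\Lambda(z)=0$. For $z<\rho_0(Y)$ we have $0<\lambda(z)<\theta_Y(z)$. There the convex function $\theta\mapsto Ee^{-\theta\mathcal X(Y-z)}$ has negative slope at zero, so $\varphi(z)<1$.

Choose $y<\rho_0(Y)$ with $\Lambda(y)<\Lambda(x)-c$. By compactness, $\varphi\le1-2\mu$ on $[-M,y]$ for some $\mu>0$. If $z_n>y$, then $F(z_{n+1})\le CF(y)$. Therefore

$$EF(z_n)\le(1-\mu)^nF(z_0)+CF(y)/\mu .$$

The first term is at most one in both cases of (a). Markov's inequality gives $P(z_n\le x)\le CF(y)/F(x)\le e^{-c/\alpha}$.

(b) We may assume $z_0\ge x$. Take $\lambda(z)=s+\frac1s\int_{z-s}^z\theta_Y$ for $z\ge x$, and keep $\lambda$ constant below $x$. For small $s$ this function is bounded and Lipschitz, because $x>\rho_\infty(Y)$, and $\Lambda(x)<c$ by (3). Since $\lambda>\theta_Y$ on $[x,M]$, we have $\varphi\ge1+2\mu$ there for some $\mu>0$.

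Let $\tau$ be the first time at which $z_n<x$. Then $(1+\mu)^{-(n\wedge\tau)}F(z_{n\wedge\tau})$ is a submartingale, so

$$1\le F(z_0)\le CF(x)\big(P(\tau\le n)+(1+\mu)^{-n}\big).$$

Take $n=\lfloor\alpha^{-2}\rfloor$. ∎

To apply the lemma, draw in advance an independent sequence of outcomes for each pair, and use its $n$-th element at the $n$-th play of that pair. The map $z\mapsto z+\alpha\mathcal X(Y-z)$ is nondecreasing in $Y$ and in $z$, with Lipschitz constant $1-k\alpha$ in $z$. Induction gives the following **comparison principle**. If an entry starts at $z_0$ and its targets $r+\gamma V_t(j)$ are at least $Y_n$, then after $n$ plays it is at least $z_n-\alpha/k$. If the targets equal $Y_n$, it is within $\alpha/k$ of $z_n$.

**Lemma 6 (Lower Envelope)** *Let $Q_0\ge Q^0$, and fix $0<c<\infty$ and $\eta>0$. For small $\alpha$, every action rule and every $T$,*

$$P\big(Q_t\ge Q^c-\eta\text{ for all }t\le T\big)\ge1-|S||U|\,Te^{-c/\alpha}.$$

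*Proof.* For the pair $(i,u)$ take

$$Y=r+\gamma(V^c(j)-\eta),\qquad z_0=Q_0(i,u),\qquad x=Q^c(i,u)-(1+\gamma)\eta/2 .$$

Then $x<Q^c(i,u)-\gamma\eta=\rho_c(Y)$ and $z_0\ge Q^0(i,u)\ge\rho_0(Y)$. By Lemma 5(a), with the stated probability all these chains exceed their levels $x$ for all $n\le T$.

On this event we argue by induction on $t$. If the claim holds up to time $t$, all targets so far dominate the corresponding $Y_n$. The updated entry is then at least $x-\alpha/k\ge Q^c(i,u)-\eta$. ∎

Entries that are rarely played may stay too high. The next lemma controls those that are played, by summing along the trajectory as in regret analyses of optimistic $Q$-learning (Jin et al., 2018).

**Lemma 7 (Excess)** *Put $x_t=(Q_t(i_t,u_t)-Q^0(i_t,u_t))_+$. There are constants $q\ge2$ and $C$ such that, for small $\alpha$ and every action rule,*

$$E\sum_{t<T}x_t^q\le C(1/\alpha+\alpha T+EN_T).$$

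*Proof.* Put $b=(1+\gamma)/2$ and $A=k(1-b)$. Choose $q\ge2$ with $3(\gamma/b)^{q-1}\le A/2$. For $x,y\ge0$ and $s\in[k,2]$,

$$s\,x^{q-1}(\gamma y-x)\le-Ax^q+\tfrac A2y^q. \tag{9}$$

Indeed, if $\gamma y\le bx$, the left side is at most $-Ax^q$. Otherwise $x<(\gamma/b)y$, and the left side plus $Ax^q$ is at most $3(\gamma/b)^{q-1}y^q$.

Let $\Psi_t=\frac1q\sum_{i,u}(Q_t-Q^0)_+^q(i,u)$. By Taylor's formula,

$$\Psi_{t+1}-\Psi_t\le\alpha x_t^{q-1}\mathcal X(d_t)+C\alpha^2 .$$

Let $d_t^0$ be the temporal difference of the table $Q^0$. Then $\mathcal X(d_t^0)$ has mean zero given the past and $u_t$. Let $\chi_{t+1}$ indicate that step $t+1$ is exploratory. By Lemma 1,

$$V_t(i_{t+1})-V^0(i_{t+1})\le x_{t+1}+9H\alpha+3H\chi_{t+1}.$$

So whenever $x_t>0$, there is $s_t\in[k,2]$ with

$$\mathcal X(d_t)\le\mathcal X(d_t^0)+s_t(\gamma x_{t+1}-x_t)+C(\alpha+\chi_{t+1}).$$

Apply (9), take expectations and sum over $t$. Since $\Psi_0$ and $x_T$ are bounded and $\Psi_T\ge0$, the claim follows. ∎

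**Theorem 8** *Consider $\varepsilon$-greedy learning from a table $Q_0\ge Q^0$. Let $\alpha\to0$, $\varepsilon\to0$ (with $\varepsilon=0$ allowed) and $\alpha T\to\infty$ in such a way that*

$$\alpha\log\min(T,1/\varepsilon)\to c\in[0,\infty].$$

*The fraction of steps $t<T$ at which $u_t$ maximizes $Q^c(i_t,\cdot)$ tends to one in probability in each of the following cases:*

*(i) $c=0$;*

*(ii) $c=\infty$, and (G) or (D) holds with $\log(1/\sigma)=O(1/\alpha)$;*

*(iii) $0<c<\infty$ and $\gamma=0$.*

*Proof.* **(i)** Let $2\eta$ be the least positive gap $V^0(i)-Q^0(i,u)$. If there is none, the claim is trivial. Suppose a greedy step is suboptimal for $Q^0$ and $V_t(i_t)\ge V^0(i_t)-\eta$. Then $x_t\ge\eta$. By Lemma 7 the expected number of such steps is $o(T)$, and so is $EN_T$. It remains to show that

$$P\big(V_t(i_t)<V^0(i_t)-\eta\big)\to0\quad\text{uniformly in }t<T. \tag{10}$$

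Choose $c'>0$ with $Q^{c'}\ge Q^0-\eta/2$. Lemma 6, with $c'$ and $\eta/2$, proves (10) on any initial period of length $e^{o(1/\alpha)}$. This settles the case $\alpha\log T\to0$. Passing to subsequences, we may assume instead that $\alpha\log(1/\varepsilon)\to0$.

Put $\eta_m=3H((1+\gamma)/2)^m$, and fix $J$ with $\eta_J\le\eta$. Let $\ell=\lceil\alpha^{-3}\varepsilon^{-|S|}\rceil=e^{o(1/\alpha)}$. Only times $t\ge(J+1)\ell$ remain. Divide the $(J+1)\ell$ steps before $t$ into blocks of length $\ell$, numbered $-1,0,\dots,J-1$.

After any history, any given reachable pair is played within $|S|$ steps with probability at least $\varepsilon^{|S|}/C$. By comparison with binomial variables, the following holds with probability $1-o(1)$. Block $-1$ ends in a minimal closed set $K$, and every later block plays each pair of $K$ at least $\alpha^{-2}$ times.

At the start of block $m\ge0$, begin a comparison chain for each pair of $K$ at its current value. Use

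$$Y=r+\gamma(V^0(j)-\eta_m),\qquad x=Q^0(i,u)-(\gamma\eta_m+\eta_{m+1})/2 .$$

Since $x<\rho_0(Y)$, there is one $c''>0$ with $x<\rho_{c''}(Y)$ for all these finitely many chains. By Lemma 5(a), with probability $1-o(1)$ they all exceed their levels for $\alpha^{-2}\le n\le J\ell$.

On these events, suppose that $Q\ge Q^0-\eta_m$ holds on $K$ from the start of block $m$ until $t$. By the comparison principle, $Q\ge Q^0-\eta_{m+1}$ holds on $K$ from the end of that block until $t$. The supposition is true for $m=0$ by Lemma 1. Induction gives (10).

**(ii)** We have $Q_0\ge Q^\infty$ and $EN_T\le\varepsilon T$. By (8),

$$EB_T/T\le e^{C/\alpha}\sqrt{(1/T+\varepsilon)/\sigma}\to0 .$$

**(iii)** Fix a state, and let $Y_u$ be the reward of action $u$ there. Let $u^*$ maximize $\rho_c(Y_u)$, and let $u$ be an action that does not. By (3), there are $x$ and $0<s<c/2$ with

$$\rho_{c-2s}(Y_u)<x<\rho_{c+s}(Y_{u^*}).$$

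As $\gamma=0$, each entry, indexed by its own plays, stays within $\alpha/k$ of a chain as in Lemma 5. The strict inequalities absorb this error.

Call a time *low* if the entry of $u^*$ is at most $x$. Let $Z$ count the $n\le T$ for which that entry is at most $x$ after $n$ plays. By Lemma 5(a), $EZ\le Te^{-(c+s)/\alpha}$. Before time $T$ there are at most $Z$ maximal intervals of low times, and at most $Z$ plays of $u^*$ at low times.

Let $W$ count the visits to the state at low times before $T$. If $T\le1/\varepsilon$, then $EZ\to0$, so $W=0$ with probability $1-o(1)$. Otherwise we use that each visit plays $u^*$ with probability at least $\varepsilon/|U|$, which gives $EW\le|U|\,EZ/\varepsilon$. In both cases $EW=o(T)$.

Divide the plays of $u$ into consecutive groups of $L=\lceil e^{(c-s)/\alpha}\rceil=o(T)$. Apply Lemma 5(b) repeatedly, with $c-2s$ in place of $c$. With probability $1-o(1)$, a given group contains a play made while the entry of $u$ is below $x$. So the complete groups without such a play account for $o(T)$ plays in expectation.

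A play below $x$ is exploratory or occurs at a low time. Every other complete group therefore contains an exploratory step, or its time span meets a low interval. Groups lying inside low intervals account for at most $W$ plays. At most $2Z$ groups meet a low interval without lying inside it. Allowing for one incomplete group, the expected number of plays of $u$ is at most

$$o(T)+EW+L(\varepsilon T+2EZ+1)=o(T).$$

Sum over the finitely many pairs. ∎

Cases (i) and (ii) place the change of attitude at $\log\min(T,1/\varepsilon)$ of order $1/\alpha$, with no assumption on the transition structure. Below this scale the learner does what $\kappa$ asks of it. Above this scale $\kappa$ has no influence on the criterion.

For $\gamma>0$ and intermediate $c$ we have proved only the one-sided statement of Lemma 6. With high probability, the table stays above $Q^c-\eta$ for $o(e^{c/\alpha})$ steps. We do not claim that the policy is then greedy for $Q^c$.

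## 4 EXAMPLE: AN INVESTOR WHO LEAVES THE MARKET

Let $\gamma=0$. Cash pays zero, and a stock pays $Y=+1$ with probability $0.6$ and $Y=-1$ otherwise. By Theorem 8(iii), the investor holds the stock almost all the time if $0<c<c^*$, and cash almost all the time if $c^*<c<\infty$, where $c^*=I_Y(0)$.

For $\kappa\ge0.2$ we have $c^*=0$. For smaller $\kappa$ the threshold is positive, but it is finite for every $\kappa>-1$. Optimism only postpones the exit from the market.

For ordinary $Q$-learning the threshold has a direct meaning in utility theory. Between $\rho_\infty(Y)$ and $\rho_0(Y)$, the function $\theta_Y$ is the inverse of the exponential certainty equivalent $\mathrm{CE}(\theta)=-\theta^{-1}\log Ee^{-\theta Y}$. Hence $c^*$ is the area under the positive part of this curve:

$$c^*=\int_0^{\log(3/2)}\mathrm{CE}(\theta)\,d\theta\approx0.041 .$$

For $\alpha=0.01$, the factor $e^{c^*/\alpha}$ is about $60$. The theorem is asymptotic and does not give prefactors, so this figure only suggests that the exponential scale can be modest.

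Neuneier and Mihatsch report that the worst-case solution of their market with transaction costs never buys the stock, and they regard it as useless in practice. Their training samples states at random from a data set, so our results do not describe that experiment. Theorem 4 concerns the same algorithm when it continues to learn from its own trades. Under the assumptions of that theorem, its behavior approaches the worst-case solution for every $\kappa\in(-1,1)$.

## 5 CONCLUSION

The risk attitude of tabular $Q$-learning depends on its stepsize, its exploration rate and its running time as well as on its update rule. With a small constant stepsize and fading exploration, under the assumptions of Theorem 4, the worst-case criterion takes over in every finite discounted MDP. In the limit of Theorem 8, the intended criterion is kept if $\log(1/\varepsilon)$ or $\log T$ is small compared with $1/\alpha$.

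Three questions remain. Theorem 4 does not cover exact arithmetic combined with rewards that have no bounded density. The intermediate criterion is identified only for $\gamma=0$. Finally, function approximation and experience replay change the values of actions that are not being played, so Lemma 2 does not apply to them.
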